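# Adaptive Informative Path Planning without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive *informative path planning* (IPP), a robot travels among $n$ locations in a metric space until it identifies the true one of $m$ hypotheses. An optimal policy chooses each move from the current location and posterior alone. The known polylogarithmic approximation algorithms also store a tour. We ask whether such memory is necessary, assuming noiseless observations and explicitly listed hypotheses. Careless forgetting is costly: if the RAId algorithm plans each tour from the robot's current location, its worst-case ratio under uniform priors is $\Theta(m)$, even with optimal tours. We present *Memoryless Adaptive Identification* (MAId), a deterministic polynomial-time rule that retains nothing between moves. From every state, its expected cost is within a factor $O(\log m\,\log^2(2k))$ of optimal, where $k<\min(m,n)$ is the depth of an optimal policy. On tree metrics the factor is $O(\log m\log n)$, which is nearly the best possible even with memory, under a standard complexity assumption. In general metrics, the best known ratio with memory is $O(\log m\log n)$. We attain it without memory only in quasi-polynomial time.

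## 1 Introduction

A *plan* tells a robot what to do over many steps. A *feedback rule* tells it only what to do now, given where it is and what it knows. Feedback rules are attractive for information gathering:

- A search vehicle can be interrupted and moved, and the same rule still applies.
- A robot can take over a task from another one by receiving only its posterior.
- Observations from an outside source can enter the posterior without any plan to repair.

For exact planning, feedback rules lose nothing, by Bellman's principle. For approximate planning the two notions come apart, as the work of Lim, Hsu, and Lee (2016) illustrates. Their algorithm, RAId, has a polylogarithmic guarantee, but it commits to a tour and returns to its start after each one. The heuristics that they compare it with replan at every step, but have no such guarantee. They also remark that returning is unnecessary in practice, and their experiments begin each traversal at the robot's current location.

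This raises a question. *Can a robot that remembers neither its plan nor where it started still be near-optimal, using polynomial computation?*

There are two difficulties. The first is drift. A slightly suboptimal move can take the robot away from the best sensors, and the next plan is measured against an optimum that has just become worse. These errors compound. The second is that an approximation algorithm need not rediscover its own plan. After one observation it may propose a different tour, and the travel already invested is wasted.

We answer the question affirmatively. The main idea is to build a planner whose progress is described by a pointer into a fixed tree of regions. The planner enters a region if the information expected there justifies a fixed price. The pointer has only polynomially many values, so the robot need not store it. At each step, MAId evaluates all values exactly and makes the first move of the best one.

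We obtain the following guarantees for memoryless rules, from every state.

| Metric | Time per move | Approximation ratio |
|---|---|---|
| general | polynomial | $O(\log m\,\log^2(2k))$ |
| tree | polynomial | $O(\log m\,\log n)$ |
| general | quasi-polynomial | $O(\log m\,\log(2k))$ |

To our knowledge, these are the first polylogarithmic guarantees for memoryless rules in these metrics. The underlying planner is also fast. With a random tree embedding, it gives an $O(\log m\log^2 n)$ approximation in expected time nearly linear in the input size, when distances are polynomially bounded.

Section 2 reviews earlier work. Section 3 states the problem and the algorithm, and Section 4 proves the guarantees. Section 5 shows how direct replanning fails. Section 6 gives two extensions, and Section 7 lists what remains open.

## 2 Background

### 2.1 Related Work

Gupta, Nagarajan, and Ravi (2017) gave an $O(\log^2n\log m)$ approximation for hypothesis identification in a metric, using linear programming. RAId uses the combinatorial group Steiner algorithm of Calinescu and Zelikovsky (2005) instead. Navidi, Kambadur, and Nagarajan (2020) reduced a more general adaptive routing problem to submodular orienteering. Recently, Belgi and Nutov (2026) gave a polynomial-time $O(\log n)$ approximation for submodular orienteering. Together, these last two results give $O(\log m\log n)$ for IPP, the best ratio that we know. All of these IPP algorithms compute a tour and then follow it. We borrow from them the path of most common observations and the analysis by doubling budgets.

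Tan, Ghuge, and Nagarajan (2023) study a robot that may replan only a few times. We study the opposite extreme, in which it must replan at every step. The NAIVE algorithm of Singh, Krause, and Kaiser (2009) does replan at every step, but its guarantee depends on the adaptivity gap and on a locality assumption. When each test has a fixed cost independent of location, the greedy rule of Navidi et al. is already memoryless.

Our planner combines recursion on a shallow tree (Chekuri, Even, and Kortsarz, 2006; Calinescu and Zelikovsky, 2005) with the one-pass threshold test of streaming submodular maximization (Badanidiyuru et al., 2014). Its tree of overlapping regions is a multi-embedding in the sense of Bartal and Mendel (2004). Bartal (2021) gives smaller ones; we include a short construction that suffices here. Following the best of several policies for one step is *policy switching* (Chang, Givan, and Chong, 2004), a relative of rollout (Bertsekas, Tsitsiklis, and Wu, 1997). Our contribution is a polynomial-size family of policies that is closed under taking a step and contains a near-optimal policy for every state.

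### 2.2 Preliminaries on Metric Spaces

Let $(X,d)$ have $n$ points, smallest positive distance $1$, and diameter $\Delta$. Write $B(z,t)$ for a closed ball. Logarithms are to base 2 unless indicated.

**Theorem 1** (Fakcharoenphol, Rao, and Talwar, 2004). *In $O(n^2\log(2\Delta))$ operations, one can sample a tree metric $d'$ on $X$ of diameter $O(\Delta)$ such that $d'\ge d$ and $\mathrm E\,d'(x,y)\le O(\log n)\,d(x,y)$ for all $x,y$.*

**Theorem 2** (Halperin and Krauthgamer, 2003). *Fix $\epsilon>0$. Unless NP has quasi-polynomial-time Las Vegas algorithms, the group Steiner problem on trees has no polynomial-time $\log^{2-\epsilon}N$ approximation, where $N$ is the input size.*

Our main result uses only the following elementary fact.

**Lemma 1.** *For every $t>0$, one can construct in polynomial time a family $\mathcal K_t$ of subsets of $X$ such that*

1. *each member has diameter at most $6t$;*
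2. *each set of diameter at most $t$ lies in some member;*
3. *each $z\in X$ lies in at most $|B(z,4t)|/|B(z,t)|$ members.*

*Proof.* Let $\mathrm{vol}(z)=|B(z,t)|$. Scan $X$ in nonincreasing order of volume. Make a point a center if it is more than $2t$ from all earlier centers. For each center $c$, include the set
$$K_c=\{z : d(z,c)\le3t,\ \mathrm{vol}(z)\le\mathrm{vol}(c)\}.$$
The first property is clear.

Given a nonempty set of diameter at most $t$, take its point $y$ of largest volume. Some center $c$ has $d(y,c)\le2t$ and $\mathrm{vol}(c)\ge\mathrm{vol}(y)$. Then $K_c$ contains the set.

Finally, the balls $B(c,t)$ with $z\in K_c$ are disjoint and lie in $B(z,4t)$. Each has at least $\mathrm{vol}(z)$ points. □

## 3 Memoryless Informative Path Planning

### 3.1 Problem Definition

An instance consists of a map $(X,d)$, a set $H$ of $m$ hypotheses, a positive prior $\rho$, and a table giving the observation $Z_x(h)$ at each location under each hypothesis. Any two hypotheses differ at some location. We include the start in $X$, as a location with a constant observation.

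A location *splits* a set $A\subseteq H$ if its observation is not constant on $A$. A *state* is a pair $(x,A)$, where $A$ is the nonempty set of remaining candidates and $x$ is the robot's location, which does not split $A$. We write $\mathrm E_A$ for expectation over $h$ drawn from $\rho$ conditioned on $A$.

A *policy* $\pi$ from $(x,A)$ is a decision tree that visits locations until one candidate remains. It travels distance $C(\pi,h)$ under $h$, and its cost is $C(\pi)=\mathrm E_A\,C(\pi,h)$. Its *depth* is the largest number of stops on a branch. Skipping locations that do not split the current candidates never increases cost. We may therefore assume that the depth is less than $\min(n,|A|)$.

A *memoryless rule* receives the map, the current location, and the remaining candidates with their posterior probabilities and observation table. It outputs the next location. It does not receive the start or the eliminated hypotheses, so it cannot recover an old plan by replaying the original instance.

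**Problem 1.** *Find a polynomial-time memoryless rule whose cost, from every state, is within a polylogarithmic factor of the optimal cost from that state.*

**Example.** The hypotheses are the $m=2^s$ binary strings of length $s$, equally likely. The robot starts at $b_0=0$ on a line. For $1\le i\le s$, a sensor at $b_i=2^i-1$ reports bit $i$. A sensor at $z=-2$ reports the whole string, so the optimal cost is at most $2$.

At $b_i$, with $i$ bits known, the next bit is at distance $2^i$, while $z$ is at distance $2^i+1$. A robot that always takes the cheapest way to halve its candidates travels a distance $m-1$. □

### 3.2 Informative Regions

Define $\varphi$ by $\varphi(2^i)=i$ for integers $i\ge0$, with linear interpolation. Then $\varphi(a)\le\log a$, and
$$a-b\le M\big(\varphi(a)-\varphi(b)\big)\qquad\text{for }1\le b\le a\le M. \tag{1}$$
If a sequence of moves reduces the candidates from $A$ to $A'$, its *gain* is $\varphi(|A|)-\varphi(|A'|)$. Gains are nonnegative and add over time.

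For $h\in A$ and $T\subseteq X$, let $e(A,T,h)$ count the members of $A$ that differ from $h$ somewhere in $T$. This count is monotone in $A$ and subadditive in $T$. Also, for $h\in A'\subseteq A$,
$$e(A,T,h)\le |A|-|A'|+e(A',T,h). \tag{2}$$

An *$(r,L,k)$-path* starts at $r$, has length at most $L$, and makes at most $k$ stops.

A *sweep tree* for $(r,L,k)$ is an ordered rooted tree whose leaves are labeled with locations. Labels may repeat. Each node $v$ has a price $c(v)\ge0$. The price of a set of leaves is the total price of those leaves and their ancestors, each counted once. For some *weight* $W>0$, we require:

- **(T1)** For any set of leaves, the closed tour from $r$ through their labels, in left-to-right order, has length at most the price of the set.
- **(T2)** For any $(r,L,k)$-path, some set of leaves of price at most $W$ has all the stops among its labels.

Let $D$ be the number of levels of the tree, and call $\beta=8DW/L$ its *overhead*. Give each node the *threshold* $\theta(v)=c(v)/(8W)$, and add $1/8$ to the threshold of the root.

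Section 4 constructs sweep trees from the map alone, with fixed tie-breaking.

### 3.3 Algorithm

The planner in Algorithm 1 has an *anchor* $r$ and a depth parameter $k$. Let $J=\lceil\log(n\Delta)\rceil$.

**Algorithm 1** Sweep planner

```
 1: procedure PLAN(r, k)
 2:   for j = 0, ..., J-1 do                          (phase j)
 3:     Take the sweep tree for (r, 2^j, k).
 4:     repeat TRY(root) until the test at the root fails.
 5:   while |A| > 1 do                                (final phase)
 6:     Visit the first location that splits A, and update A.

 7: procedure TRY(v)
 8:   By simulation, compute the expected gain G of RUN(v) given A.
 9:   if G > θ(v) then RUN(v).

10: procedure RUN(v)
11:   if v is a leaf then visit its label, and update A.
12:   else for each child u of v, from left to right, do TRY(u).
```

A call of TRY at the root is a *sweep*. The robot moves directly from one visited leaf to the next, within and between sweeps.

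A leaf passes its test only if its label splits $A$. Thus every move removes a candidate. A sweep that passes its test makes at least one move, so the planner terminates.

Apart from $A$, the planner's control state is a *mode* $\mu=(r,k,j,p)$. Here $r\in X$, $1\le k\le n$, $0\le j<J$, and $p$ is either "start of a sweep" or the leaf just visited. One further mode represents the final phase. To resume after leaf $p$, the planner tries the right siblings of $p$, then those of its parent, and so on. It then continues the loop on line 4.

The planner can be resumed in any mode from any state, whether or not it would have reached that state itself. Let $V_\mu(x,A)$ be its expected cost when resumed in mode $\mu$ from $(x,A)$.

**Algorithm 2** MAId, one step from a state $(x,A)$ with $|A|\ge2$

```
1: Compute V_μ(x, A) for every mode μ.
2: Output the first move of the planner in a minimizing mode.
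```

## 4 Analysis

The analysis has two parts:

- the cost of the planner when it starts at its anchor, and
- the effect of discarding its mode after each move.

We first show that a rejected sweep rules out informative short paths (Lemma 2), and that an accepted sweep pays for its travel (Lemma 3). Comparison with an arbitrary policy (Lemma 4) then bounds the planner's cost (Theorem 3). Next we construct the sweep trees (Lemmas 5 and 6) and bound the computation (Lemma 7). Finally we remove the memory (Lemma 8 and Theorem 4).

**Lemma 2.** *Let $\mathcal L$ be a nonempty set of leaves in the subtree of $v$, with label set $T$. Let $\theta(v,\mathcal L)$ be the total threshold of the nodes on the paths from $v$ to $\mathcal L$, including $v$. Suppose that TRY$(v)$ starts with candidates $A$, where $|A|\le M$, and ends with $A'$. Then*
$$\mathrm E_A\,e(A',T,h)\le M\,\theta(v,\mathcal L).$$

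*Proof.* We use induction on the height of $v$. Let $A''$ be the set that RUN$(v)$ would leave. We first claim that
$$\mathrm E_A\,e(A'',T,h)\le M\big(\theta(v,\mathcal L)-\theta(v)\big). \tag{3}$$

If $v$ is a leaf, both sides are zero. Otherwise, consider each child $u$ whose subtree contains a nonempty part $\mathcal L_u$ of $\mathcal L$, with labels $T_u$. Let $A_u$ be the set left by TRY$(u)$ during RUN$(v)$. Since $A''\subseteq A_u$,
$$e(A'',T,h)\le\sum_u e(A_u,T_u,h).$$
Condition on the candidate set at the call of TRY$(u)$ and apply the induction hypothesis. The term for $u$ has expectation at most $M\theta(u,\mathcal L_u)$. Summing gives (3).

If $v$ passes its test, then $A'=A''$ and we are done. If it fails, then $A'=A$, and (1) gives $\mathrm E_A(|A|-|A''|)\le M\theta(v)$. Adding this to (3) and using (2) completes the proof. □

Apply Lemma 2 at the root, with $M=|A|$ and the leaves given by (T2). Their total threshold is at most $1/8+1/8$. We obtain:

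- **(P1)** If a sweep is rejected at $A$, then $\mathrm E_A\,e(A,T,h)\le|A|/4$ for the stop set $T$ of every $(r,L,k)$-path.

**Lemma 3.** *A sweep with overhead $\beta$ has the following property.*

- **(P2)** *The closed tour from $r$ through the locations that it visits has expected length at most $\beta L$ times its expected gain.*

*Proof.* By (T1), the length is at most the total price of the nodes that are run. Let $g_v$ be the gain realized during RUN$(v)$, or zero if $v$ is not run. Whenever $v$ passes its test, its conditional expected gain exceeds $c(v)/(8W)$. Hence
$$c(v)\Pr(v\text{ is run})\le8W\,\mathrm E\,g_v.$$
Nodes on the same level run during disjoint time intervals, so their gains sum to at most the gain of the sweep. Summing over the $D$ levels gives the factor $8DW=\beta L$. □

Next we extract a short informative path from a competing policy.

**Lemma 4.** *Let $\pi$ be a policy of depth at most $k$ from $(r,A_0)$. Let $A\subseteq A_0$ with $|A|\ge2$, and let $L>0$. There is an $(r,L,k)$-path whose stop set $T$ satisfies $e(A,T,h)\ge|A|/2$ for every $h\in A$ with $C(\pi,h)\le L$.*

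*Proof.* Follow $\pi$, answering at each location with an observation shared by the largest number of members of $A$. Stop when the policy ends, has no such branch, or would exceed length $L$ on its next move.

Take $h\in A$ with $C(\pi,h)\le L$. If $h$ disagrees with one of our answers, then at most half of $A$ agrees with $h$ at that location. Otherwise, the path is the whole branch of $h$ in $\pi$. It separates $h$ from all other candidates, so $e(A,T,h)=|A|-1\ge|A|/2$. □

**Theorem 3.** *Suppose that the sweep trees used by PLAN$(r,k)$ have overhead at most $\beta$, where $\beta\ge1$. Start the planner at $(r,A_0)$, with $|A_0|\ge2$. For every policy $\pi$ of depth at most $k$ from that state, the planner's expected cost is at most*
$$9\beta\log|A_0|\cdot C(\pi).$$

*Proof.* Number the final phase $J$. Let $u_j$ be the probability that at least two candidates remain when phase $j$ begins. Let $o_j=\Pr(C(\pi,h)>2^j)$.

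Suppose that phase $j<J$ ends with candidates $A$, where $|A|\ge2$. Its last sweep was rejected. Lemma 4 and (P1) give
$$\frac{|A|}2\Pr\big(C(\pi,h)\le2^j\mid A\big)\le\frac{|A|}4 .$$
Thus $C(\pi,h)>2^j$ with conditional probability at least $1/2$. The possible sets $A$ are disjoint, so summing over them gives
$$u_{j+1}\le2o_j. \tag{4}$$

By the triangle inequality, the distance traveled before the final phase is at most the sum of the closed tours of the sweeps. The expected gain in phase $j$ is at most $u_j\log|A_0|$. By (P2), the tours of that phase have expected total length at most $\beta2^ju_j\log|A_0|$. The final phase costs at most $n\Delta\,u_J\le2^Ju_J$ in expectation.

Finally, $\sum_{j\ge0:\,2^j<a}2^j\le2a$ for every $a\ge0$. So (4) yields
$$\sum_{j=0}^J2^ju_j\le1+4\sum_{j\ge0}2^jo_j\le1+8C(\pi)\le9C(\pi).$$
The last step holds because $\pi$ must leave $r$, which costs at least $1$. □

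It remains to supply small sweep trees with low overhead.

**Lemma 5.** *In every metric, a sweep tree for $(r,L,k)$ with at most $n^2$ leaves and overhead $O(\log^2(2k))$ can be built in polynomial time.*

*Proof.* Let $q=\lceil\log_4k\rceil$, and let $t_i=4^{i-q}L$ for $0\le i\le q$. Each internal node has a *region* and a *rank*.

- The root has rank $q$, region $B(r,L)$, and price $2L$.
- A node of rank $i\ge1$ with region $R$ has one child for each $K\in\mathcal K_{t_{i-1}}$ that meets $R$. The child has rank $i-1$ and region $R\cap K$.
- A node of rank $0$ has one leaf for each location in its region.

Every child of a node of rank $i$ has price $6t_i$. This is at least the diameter of the parent's region. There are $D=q+2$ levels.

By Lemma 1, a location $z$ labels at most
$$\prod_{i=0}^{q-1}\frac{|B(z,t_{i+1})|}{|B(z,t_i)|}\le n$$
leaves. This proves the size bound.

For (T1), the root pays for leaving and returning to $r$. Consider a move between consecutive chosen leaves. Both labels lie in the region of their lowest common ancestor. Charge the move to the child of that ancestor that contains the later leaf. Its price suffices, and no node is charged twice.

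For (T2), parametrize the path by length. For each $i<q$, cut $[0,L]$ into $L/t_i$ equal intervals, nested across ranks. The stops in one interval form a set of diameter at most $t_i$. Assign to each such nonempty set a member of $\mathcal K_{t_i}$ containing it.

These nested assignments select a leaf for each stop. They use at most $L/t_i$ nodes of rank $i$, each of price $24t_i$. The leaves cost at most $6kt_0\le6L$. We may therefore take $W=(24q+8)L$, which gives $\beta=8(q+2)(24q+8)$. □

**Lemma 6.** *Suppose that $d$ is induced by a given weighted tree $\Gamma$. Then there is a sweep tree for $(r,L,k)$ with $O(n)$ nodes and overhead $O(\log n)$.*

*Proof.* Prune leaves outside $X$ and suppress vertices of degree two outside $X$, so that $\Gamma$ has at most $2n$ vertices. Root it at $r$. Partition the other vertices into heavy paths (Sleator and Tarjan, 1983): each child of $r$ starts a path, and a path continues to a child with the most descendants. Every root-to-leaf path meets $O(\log n)$ heavy paths.

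For a heavy path $P$, let $a(P)$ be the parent of its top vertex. Cut $P$ into the nonempty *segments*
$$P_s=\{y\in P:2^{s-1}<d(a(P),y)\le2^s\},\qquad s\in\mathbb Z.$$
Each segment is a node of the sweep tree, with price $2^{s+1}$. The root and leaves have price zero.

The *list* of a vertex $y$ consists of a leaf for $y$, if $y\in X$, followed by the segments of the paths with $a(P)=y$. These are ordered by path and then by increasing $s$. The children of the root are the list of $r$. The children of a segment are the lists of its vertices, from top to bottom. This tree has $O(n)$ nodes and $O(\log n)$ levels, and its leaves occur in a depth-first order of $\Gamma$.

Take a set of leaves with labels $Y$, and let $\Gamma_Y$ be the smallest subtree of $\Gamma$ containing $Y\cup\{r\}$. It uses an initial portion of each heavy path $P$, of length $\ell_P$ measured from $a(P)$.

If $\ell_P>0$, the segment containing the last vertex of this portion is an ancestor of a chosen leaf, and its price is at least $2\ell_P$. Every segment of $P$ that is such an ancestor satisfies $2^{s-1}<\ell_P$, so their prices total at most $8\ell_P$. Hence the price of the leaves is between two and eight times the length of $\Gamma_Y$.

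A depth-first tour of $Y$ has at most twice that length, which gives (T1). Any path from $r$ through $Y$ has at least that length, which gives (T2) with $W=8L$. □

Line 8 of Algorithm 1 calls for nested simulations. They can be carried out together.

**Lemma 7.** *On a sweep tree with $N$ nodes, all decisions of one sweep, under all candidate hypotheses, can be computed in $O(Nm)$ arithmetic operations.*

*Proof.* Implement TRY$(v)$ on a partition of the candidates, treating each part as a separate state. At a leaf, split each part by its observation. At an internal node, pass the partition through the children from left to right.

Then compute the expected gain of each original part from the sizes and probabilities of its resulting subparts. If the test fails, restore that part. Record the outcome of the test for each hypothesis.

Each node is processed once. With observations numbered from $1$ to $m$ at each location, it takes $O(m)$ work apart from its recursive calls. □

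We can now remove the memory.

**Lemma 8.** *From every state $(x,A)$, the expected cost of MAId is at most $\min_\mu V_\mu(x,A)$.*

*Proof.* We use induction on $|A|$. For $|A|=1$, all costs are zero.

Otherwise, let $\mu$ be the minimizing mode chosen by MAId. Let $y$ be its first move, and let $\mu'$ be the planner's mode after that move. Each observation $o$ at $y$, with probability $p_o$, leaves a proper subset $A_o$ of $A$. By the definition of resuming,
$$V_\mu(x,A)=d(x,y)+\sum_op_o\,V_{\mu'}(y,A_o).$$
The set of modes depends only on the map, so $\mu'$ is available at $(y,A_o)$. By induction, MAId costs at most $V_{\mu'}(y,A_o)$ from there. □

**Theorem 4.** *MAId is a deterministic memoryless rule that takes polynomial time per move. Let $(x,A)$ be any state of a noiseless instance, with $|A|\ge2$, and let $\pi$ be any policy of depth at most $k$ from that state. The expected cost of MAId is at most*
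$$O\big(\log|A|\,\log^2(2k)\big)\,C(\pi).$$
*On a tree metric, using the sweep trees of Lemma 6, it is at most $O(\log|A|\,\log n)\,C(\pi)$.*

*Proof.* We may assume $k\le n$. Apply Lemma 8 with the mode $(x,k,0,\text{start})$, and then Theorem 3 with Lemma 5 or Lemma 6.

There are $O(n^4J)$ modes, and $J$ is polynomial in the input length. Under any one hypothesis, a resumed planner finishes at most one partial sweep. It then makes at most $|A|$ accepted sweeps and $J$ rejected ones. By Lemma 7, each $V_\mu(x,A)$ can be computed exactly in polynomial time. The computation uses only the inputs allowed to a memoryless rule. □

On trees, memory cannot improve the exponent of the logarithm. The following reduction adapts one of Gupta et al. (2017).

**Corollary 1.** *Under the assumption of Theorem 2, no polynomial-time algorithm, with any amount of memory, approximates IPP on tree metrics within $\log^{2-\epsilon}(n+m)$, for any fixed $\epsilon>0$.*

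*Proof.* Take a group Steiner instance on a tree, try every root, and discard the groups containing the root. Create one hypothesis per group $g$. It reports $g$ at the vertices of that group and $0$ elsewhere. Add a hypothesis $h_0$ that always reports $0$, with probability $1/2$.

The branch of $h_0$ in any policy must visit every group. Conversely, a path visiting every group identifies every hypothesis. Thus the optimal policy cost is within a constant factor of the optimal Steiner cost. Any policy $\pi$ also yields a Steiner tree of cost at most $2C(\pi)$. The claim follows from Theorem 2. □

## 5 Comparison with Direct Replanning

Could an existing algorithm simply be restarted from the current state? We examine two ways of doing so.

### 5.1 RAId without Returning

RAId calls an observation *informative* if its probability is at most $1/2$. Under a uniform prior, each round computes a short tour on which at least half of the candidates would produce an informative observation. The robot follows the tour until it receives one or reaches the end.

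There are two ways to omit the return. If tours are still planned from the original start and merely shortcut, the triangle inequality preserves the guarantee. If each tour is planned from the current location, we call the algorithm *restarted RAId*.

**Theorem 5.** *With optimal group Steiner tours, the worst-case approximation ratio of restarted RAId over uniform priors on at most $m$ hypotheses is $\Theta(m)$. The lower bound holds on a line.*

*Proof.* Consider the example of Section 3.1, with the robot at $b_i$ and $i<s$. The sensors already visited have no informative observation. Both observations at $b_{i+1}$ are informative, and it is the nearest location with any informative observation. The optimal tour therefore goes to $b_{i+1}$, where the round ends. The total cost is $2^s-1$, against an optimum of at most $2$.

For the upper bound, let $\pi^*$ be optimal from the start $r$. Number the rounds from $0$. Let $\delta_i$ be the robot's distance from $r$ before round $i$. Let $c_i$ be the expectation of $C(\pi^*,h)$ conditioned on the candidates at that time, so that $\mathrm E\,c_i=C(\pi^*)$.

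Lemmas 1 and 2 of Lim et al. (2016) state that each round halves the candidates' probability or finishes, and that an optimal tour costs at most twice an optimal policy required to return to its start. Hence $i\le\log m$, and some feasible tour from $r$ has length at most $4c_i$.

The tour in round $i$ thus has length at most $2\delta_i+4c_i$. Every point on it is within half that length of its start, so $\delta_{i+1}\le2\delta_i+2c_i$. It follows that $\mathrm E\,\delta_i\le(2^{i+1}-2)C(\pi^*)$. Round $i$ costs at most $2^{i+2}C(\pi^*)$ in expectation, and the sum is at most $8m\,C(\pi^*)$. □

### 5.2 Replanning with a Nearly Optimal Policy

Improving the accuracy of the planner does not by itself prevent drift.

**Proposition 1.** *For every fixed $\epsilon>0$, there are instances on a line with uniform priors, and a planner that returns a $(1+\epsilon)$-approximate policy at every state, such that repeatedly executing its first move costs $2^{\Omega(m)}$ times the optimum.*

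*Proof.* The hypotheses are the pairs $(i,a)$ with $0\le i\le s$ and $a\in\{0,1\}$. A sensor at $0$ reveals the pair. Let $\gamma=1+\epsilon/2$. The robot starts at $1$, and for $1\le t\le s$ a sensor at $\gamma^t$ reports whether $i=t$.

Only the sensor at $0$ reveals $a$. So the optimal cost from $\gamma^t$ is $\gamma^t$ as long as both values of $a$ remain possible for some $i$. If this holds, $t<s$, and $\gamma^{t+1}$ splits the candidates, let the planner propose visiting $\gamma^{t+1}$ and then $0$. This costs $(2\gamma-1)\gamma^t=(1+\epsilon)\gamma^t$. In other states, let it return an optimal policy.

When $i=0$, the replanning robot walks all the way to $\gamma^s$. Its expected cost is at least $\gamma^s/(s+1)$, while the optimum is $1$. □

## 6 Extensions

### 6.1 Nearly Linear Planning Time

Evaluating all modes is expensive. If the robot may keep its mode, the planner alone is very fast.

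**Theorem 6.** *Noiseless IPP has a randomized $O(\log m\log^2n)$ approximation whose expected total planning time is $O((n^2+nm)\log(nm\Delta))$ arithmetic operations.*

*Proof.* Sample $d'$ by Theorem 1. Run PLAN$(r,n)$ for $d'$ from the start $r$, with the trees of Lemma 6. By Theorem 3, its cost in $d'$, and hence in $d$, is at most $O(\log m\log n)$ times the $d'$-cost of an optimal policy for $d$. Taking the expectation over $d'$ gives the ratio.

Every accepted sweep has expected gain greater than $1/8$, and the total gain is at most $\log m$. So the expected number of accepted sweeps is at most $8\log m$. There are $O(\log(n\Delta))$ rejected sweeps. Each sweep takes $O(nm)$ operations by Lemma 7. The final phase needs only one pass through $X$, because a location that fails to split the candidates never splits them later. □

### 6.2 A Better Ratio in Quasi-Polynomial Time

The proof of Theorem 3 uses only (P1), (P2), and the fact that every move splits the candidates. We can therefore replace the sweep by an adaptive version of the recursive greedy algorithm of Chekuri and Pál (2005).

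**Theorem 7.** *In every metric, there is a deterministic memoryless rule whose cost from any noiseless state $(x,A)$ with $|A|\ge2$ is at most $O(\log|A|\,\log(2k))\,C(\pi)$, for every policy $\pi$ of depth at most $k$. Its time per move is $n^{O(\log n)}$ times a polynomial in the input length.*

*Proof.* Fix $(r,L,k)$. Let $q=\lceil\log k\rceil$ and $\tilde d=\lceil kd/L\rceil$, which is a metric. Every $(r,L,k)$-path has $\tilde d$-length at most $2k$. By repeating its last point, we may give it exactly $2^q$ steps.

For an integer $t\ge\tilde d(a,b)$, define WALK$(a,b,t,i)$ as follows. If $i=0$, visit $b$ if it splits the candidates. Otherwise, consider every $v\in X$ and integer $t'$ with $\tilde d(a,v)\le t'$ and $\tilde d(v,b)\le t-t'$. Run
$$\text{WALK}(a,v,t',i-1)\quad\text{followed by}\quad\text{WALK}(v,b,t-t',i-1)$$
for a choice that maximizes the expected gain. The visited locations lie in order on a walk from $a$ to $b$ of $\tilde d$-length at most $t$.

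Let $G$ be the expected gain of WALK$(a,b,t,i)$ from $A$, where $|A|\le M$. We claim that the stop set $T$ of any $2^i$-step path from $a$ to $b$ of $\tilde d$-length at most $t$ satisfies
$$\mathrm E_A\,e(A,T,h)\le(i+1)MG. \tag{5}$$

For $i=0$ this follows from (1). For $i>0$, cut the path into halves with stop sets $T_1,T_2$, and consider the corresponding choice of $(v,t')$. Let its two calls have expected gains $G_1,G_2$, so that $G_1+G_2\le G$. Let the first call leave $A_1$. By subadditivity and (2),
$$e(A,T,h)\le e(A,T_1,h)+(|A|-|A_1|)+e(A_1,T_2,h).$$
By induction and (1), the expectation is at most $iMG_1+MG_1+iMG_2$. This proves (5).

Now replace a sweep by WALK$(r,b,2k,q)$, for an endpoint $b$ with $\tilde d(r,b)\le2k$ that maximizes the expected gain. Accept it if that gain exceeds $1/(4(q+1))$. Then (5) gives (P1). The closed tour has length at most $4L$, so (P2) holds with $\beta=16(q+1)$.

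A mode now records $r$, $k$, $j$, and a list of at most $q$ pending calls. There are $n^{O(\log n)}J$ modes. Simulating on partitions as in Lemma 7 evaluates each within the stated time. Theorem 3 and Lemma 8 complete the proof. □

## 7 Conclusion

For noiseless IPP, a robot needs neither a stored tour nor a remembered start to be near-optimal. MAId achieves a polylogarithmic ratio from every state in polynomial time, and its ratio on trees is nearly the best possible for any efficient algorithm. Restarting RAId, or even a nearly optimal planner, does not achieve this.

Two limitations remain. In general metrics, our polynomial-time ratio can exceed the best ratio with memory by one logarithmic factor. The gap disappears on trees or with quasi-polynomial time, and we do not know whether it is otherwise necessary. Also, the polynomial running time of MAId has high degree, and we have not evaluated it experimentally. A memoryless rule as fast as the planner of Theorem 6 would be of practical interest.
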